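# Optimal Dimension and Precision of Box Embeddings for Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic box embeddings predict an edge when one box covers a large enough fraction of another. Boratko et al. (2021) proved that they represent every DAG with $n$ nodes, maximum degree $\Delta$ and depth $D$ using $O(\Delta\log n)$ dimensions and $O(D\Delta\log^2 n)$ bits per box. Recent results on boxicity lower the dimension to $O(k\log\Delta)$, where $k\le\Delta$ is the degeneracy. In this work we show that $6k+6$ dimensions suffice, regardless of size, degree and depth. We also obtain dimension $O(\Delta)$ together with $O(\Delta\log n)$ bits per box, even when $\Delta$ bounds only the in-degrees or only the out-degrees. Both results are optimal up to constant factors, and neither can be reached through boxicity. They follow from a construction in which intersection volumes simulate an arbitrary inner-product embedding.

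## 1 Introduction

Box embeddings [20] assign an axis-parallel box to each node of a directed graph and score edges by ratios of volumes. The basic guarantee on their capacity is due to Boratko et al. [6, Theorem 2 and Proposition 3]. Their proof starts from boxes that intersect exactly when the nodes are adjacent, and then adds a coordinate in which boxes shrink geometrically with depth. The dimension is therefore one more than the *boxicity* of the underlying undirected graph.

This route is now well understood. Groenland et al. [14] proved that boxicity is $O(\Delta\log\Delta)$, matching the known lower bound [1, 11]. Majumder and Mathew [16] refined this to $O(k\log\Delta)$. No bound in terms of $k$ alone exists, since 2-degenerate graphs have unbounded boxicity [7].

Three questions remain. The first is *whether the volumes of intersections can express more than their pattern does*. The second is *whether deep graphs need more precision than shallow ones*. The third is *whether boxes can match the capacity of vectors of comparable dimension*. We answer the first two, and answer the third up to an additive term in the chromatic number. Write $\Delta_*$ for the smaller of the maximum in-degree and the maximum out-degree, so that $k\le\Delta_*\le\Delta$. Our results are the following.

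**Construction (§3).** We convert an $r$-dimensional inner-product embedding of a $\chi$-colorable DAG into a box embedding of dimension $r+2\chi+2$ (Theorem 1).

**Upper Bounds (§4.2, §4.3).** Every DAG can be represented

- in dimension $6k+6$ (Theorem 2);
- in dimension at most $5\Delta_*+4$, with $O(\Delta_*\log n)$ bits per box (Theorem 3a);
- in dimension $O(k)$, with $O(k\log(2\Delta)\log n)$ bits per box (Theorem 3b).

**Lower Bounds (§4.4).** Dimension $k/2$ can be necessary, as can $\Omega(\Delta\log n)$ bits per box (Theorem 4).

| | Dimension | Bits per box |
|---|---|---|
| Boratko et al. [6] | $O(\Delta\log n)$ | $O(D\Delta\log^2 n)$ |
| [6] combined with [16] | $O(k\log 2\Delta)$ | $O(Dk\log(2\Delta)\log n)$ |
| Theorem 3a | $O(\Delta_*)$ | $O(\Delta_*\log n)$ |
| Theorem 3b | $O(k)$ | $O(k\log(2\Delta)\log n)$ |
| Theorem 4b, where $k=\Delta_*=\Delta\le n^{1-\Omega(1)}$ | $\Omega(\Delta)$ | $\Omega(\Delta\log n)$ |

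## 2 Background: Representing DAGs

Throughout, $G=(V,E)$ is a DAG with at least one edge. We take $V=[n]=\{1,\dots,n\}$ in topological order, so $(i,j)\in E$ implies $i<j$. Adjacency, colorings and $\Delta$ refer to the underlying undirected graph.

The *degeneracy* $k$ is the least integer for which the nodes can be ordered so that each has at most $k$ earlier neighbors. Greedy coloring in that order uses at most $k+1$ colors. The topological order and its reverse show that $k\le\Delta_*$.

### 2.1 Vectors

A *similarity embedding* of dimension $r$ and margin $\gamma\in(0,1]$ consists of vectors $u_i,v_i\in[-1,1]^r$ such that, for all $i<j$,

$$u_i\cdot v_j\ge\gamma\ \text{ if }(i,j)\in E,\qquad u_i\cdot v_j\le-\gamma\ \text{ otherwise.}\tag{1}$$

This is the SIM model of [5, 6], except that nothing is required when $i\ge j$.

### 2.2 Probabilistic Box Embeddings

A *box embedding* of dimension $d$ assigns to each node a product $\mathrm{Box}(i)$ of $d$ closed intervals of positive length. Set

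$$P(i\mid j)=\frac{\mathrm{Vol}(\mathrm{Box}(i)\cap\mathrm{Box}(j))}{\mathrm{Vol}(\mathrm{Box}(j))}.$$

The embedding *represents* $G$ if there is $\theta\in(0,1)$ such that, for all $i\ne j$, we have $(i,j)\in E$ exactly when $P(i\mid j)>\theta$. Equivalently, the energy $-\log P(i\mid j)$ is below the global threshold $-\log\theta$. If all endpoints are integers in $[0,2^\beta)$, the embedding uses $2d\beta$ *bits per box*.

This is the zero-temperature setting in which the theorem of [6] is proved. The T-BOX model of [6], which builds on [10], smooths each minimum and maximum, and its score tends to $P(i\mid j)$ as the temperatures tend to zero. Our constructions never have $P(i\mid j)=\theta$, so they remain valid at all sufficiently small positive temperatures.

## 3 Box Embeddings from Similarity Embeddings

Fix a similarity embedding (1) and a proper coloring $c:V\to[\chi]$, where $2\le\chi\le n$. Put

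$$R=r+2,\qquad \varepsilon=\frac{\gamma}{14R^8n^3},$$

and define

$$a_i=\tfrac1r\Big(u_i,\ -\sum_t u_{i,t},\ 0\Big),\qquad b_i=\tfrac1r\Big(v_i,\ 0,\ -\sum_t v_{i,t}\Big).$$

These vectors lie in $[-1,1]^R$, their entries sum to zero, and $a_i\cdot b_j=u_i\cdot v_j/r^2$. For $t\in[R]$, let

$$X_{i,t}=\varepsilon(2i+a_{i,t}),\qquad Y_{i,t}=\varepsilon(Ri+b_{i,t}),\qquad y_i=\varepsilon Ri.$$

All three are positive and nondecreasing in $i$. Define $x_i$ and $\ell_i$ by

$$(1+x_i)(1-y_i)\prod_{t}(1+X_{i,t})=1,\tag{2}$$

$$\ell_i=\frac{4}{2-y_i}\prod_{t}\frac{1-Y_{i,t}}{(1+X_{i,t})(1+X_{i,t}-Y_{i,t})}.\tag{3}$$

Then $\mathrm{Box}(i)$ is the product of the following $R+2\chi$ intervals.

| Coordinate | Interval of node $i$ |
|---|---|
| *signal* $t\in[R]$ | $[Y_{i,t},\,1+X_{i,t}]$ |
| *balancing* $s\in[\chi]$ | $[1+x_i-\ell_i,\,1+x_i]$ if $c(i)=s$, and $[y_i,\,2]$ otherwise |
| *separating* $s\in[\chi]$ | $[i-1,\,i]$ if $c(i)=s$, and $[0,\,n]$ otherwise |

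The separating coordinates follow Roberts' representation of complete multipartite graphs [18]. Any two boxes of different colors overlap, whether or not the nodes are adjacent.

### 3.1 Connection to SIM

For $i<j$, the overlap in signal coordinate $t$ has length $1+X_{i,t}-Y_{j,t}$. The identity

$$1+x-y=(1+x)(1-y)\,e^{h(x,y)},\qquad h(x,y):=\log\Big(1+\frac{xy}{(1+x)(1-y)}\Big),\tag{4}$$

splits this length into one factor for each node and an interaction $h(x,y)\approx xy$. Summed over $t$, the interactions form an inner product.

The drifts $2i$ and $Ri$ are needed to fix which node supplies each endpoint of the overlap. They contribute terms much larger than $\varepsilon^2a_i\cdot b_j$, and the balancing coordinates cancel those terms.

## 4 Theoretical Analysis

We state the results here with proof sketches. Complete proofs are in the appendices.

### 4.1 Simulation and Edge Direction

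**Theorem 1.** *If a $\chi$-colorable DAG has a similarity embedding of dimension $r$ and margin $\gamma$, then boxes represent it in dimension at most $r+2\chi+2$, with $\theta=1/(4n)$ and integer endpoints of $O(\log(nr/\gamma))$ bits.*

*Proof Sketch.* For $i<j$ of different colors, equations (2) and (3) cancel all single-node factors exactly. What remains is $\log(4nP(i\mid j))=\varepsilon^2a_i\cdot b_j$, up to a third-order error. Volumes decrease along the topological order at first order in $\varepsilon$. This outweighs the second-order signal, so $P(j\mid i)<\theta$. No geometric shrinking is needed, which is why depth does not affect precision. See Appendix A.

### 4.2 Representational Capacity

**Theorem 2.** *Every DAG of degeneracy $k$ is represented by boxes in dimension at most $6k+6$.*

*Proof Sketch.* Each node carries a trigonometric polynomial that recognizes its at most $k$ earlier neighbors in a degeneracy order. For a pair of nodes we add their two answers, with weights that let the later node decide. This gives $r=4k+2$, and Theorem 1 applies with $\chi=k+1$. See Appendix C.

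### 4.3 Precision

**Theorem 3.** *Every DAG is represented by boxes*

*(a) in dimension at most $5\Delta_*+4$, with $O(\Delta_*\log n)$ bits per box;*

*(b) in dimension $O(k)$, with $O(k\log(2\Delta)\log n)$ bits per box.*

*The implied constants are absolute.*

*Proof Sketch.* With random evaluation points, a polynomial recognizing $m$ nodes has margin $2^{-O(m+\log n)}$. A random partition of the nodes replaces it by polynomials of degree $O(\log n)$. This gives margin $n^{-O(1)}$ in dimension at most $3m$, and proves (a). For (b), a level function of Majumder and Mathew [16] reduces the number of weights in Theorem 2 to $O(\log 2\Delta)$. See Appendices B and D.

### 4.4 Lower Bounds

**Theorem 4.** *(a) For every $k\ge1$, there is a DAG with maximum in-degree $k$, and hence degeneracy at most $k$, whose box representations all have dimension at least $k/2$.*

*(b) Fix $\alpha\in(0,1)$. For all sufficiently large $n$ and all integers $1\le\Delta\le n^{1-\alpha}$, there is an $n$-node DAG with $k=\Delta_*=\Delta$ that requires dimension at least $\alpha\Delta/160$ and at least $(\alpha/32)\Delta\log_2 n$ bits per box.*

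*Proof Sketch.* We count sign patterns of polynomials for the dimension, and bit strings for the precision. See Appendix E.

Theorem 2 also separates boxes from probabilistic order embeddings (POE) [15], whose energy is $\|\max(0,\phi(i)-\phi(j))\|_1$ for a map $\phi:V\to\mathbb R^d$. Let $H_N$ have $N$ sources and, for each pair of sources, a sink with an edge from both. Its underlying graph has boxicity $\Theta(\log\log N)$ [7].

**Proposition 5.** *Boxes represent every $H_N$, $N\ge 2$, in dimension $11$. The dimension that POE needs for $H_N$ tends to infinity with $N$.*

This is also proved in Appendix E.

## 5 Related Work

**Box Embeddings.** The model was introduced by Vilnis et al. [20]. The closest work to ours is Boratko et al. [6], from whom we take the problem and the idea of ordering volumes topologically. Zhang et al. [22] extend the model to graphs with cycles.

**Boxicity.** Roberts [18] introduced the parameter. The bounds $O(k\log n)$ [2] and $O(\Delta\log^{1+o(1)}\Delta)$ [19] preceded those of [14, 16]. Our dimensions fall below the boxicity lower bounds of [1, 7, 11] because non-adjacent boxes may overlap.

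**Vector Embeddings.** Recognizing a small set by the roots of a polynomial is classical in the study of neighborly polytopes [12] and sign rank [3]. Chanpuriya et al. use this idea to obtain exact embeddings of dimension linear in the maximum degree [8] and quadratic in the arboricity [9]. Lemma 6 below is a version of it with control of the margin. Trade-offs between dimension and margin are studied in [4, 5]. Bhattacharjee and Dasgupta [5] also use a small drift along a topological order, for translational embeddings. Letting one term dominate by rescaling is a common device, used for example by Gokhale et al. [13]. Our counting arguments follow [3, 21].

## 6 Conclusion

Intersection volumes can simulate inner products at a cost of two coordinates per color and two further coordinates. As a result, the worst-case box dimension of $k$-degenerate DAGs lies between $k/2$ and $6k+6$. For maximum degree $\Delta\le n^{1-\Omega(1)}$, the optimal dimension $\Theta(\Delta)$ and the optimal size of $\Theta(\Delta\log n)$ bits per box are attained together.

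We have not determined the best constant in the dimension, or whether $O(k)$ dimensions and $O(k\log n)$ bits are always achievable together. Our results concern capacity, and do not assert that gradient descent finds these embeddings.

## References

[1] A. Adiga, D. Bhowmick, L. S. Chandran. Boxicity and poset dimension. *SIAM J. Discrete Math.*, 2011.

[2] A. Adiga, L. S. Chandran, R. Mathew. Cubicity, degeneracy, and crossing number. *European J. Combin.*, 2014.

[3] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[4] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[5] R. Bhattacharjee, S. Dasgupta. What relations are reliably embeddable in Euclidean space? *ALT*, 2020.

[6] M. Boratko, D. Zhang, N. Monath, L. Vilnis, K. L. Clarkson, A. McCallum. Capacity and bias of learned geometric embeddings for directed graphs. *NeurIPS*, 2021.

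[7] L. S. Chandran, R. Mathew, N. Sivadasan. Boxicity of line graphs. *Discrete Math.*, 2011.

[8] S. Chanpuriya, C. Musco, K. Sotiropoulos, C. E. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. *NeurIPS*, 2020.

[9] S. Chanpuriya et al. Exact representation of sparse networks with symmetric nonnegative embeddings. arXiv:2111.03030.

[10] S. S. Dasgupta et al. Improving local identifiability in probabilistic box embeddings. *NeurIPS*, 2020.

[11] P. Erdős, H. A. Kierstead, W. T. Trotter. The dimension of random ordered sets. *Random Structures Algorithms*, 1991.

[12] D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 1963.

[13] P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang, H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.

[14] C. Groenland, R. Montgomery, R. Nenadov, L. Sauermann. Poset dimension and maximum comparability degree. arXiv:2609.17344, 2026.

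[15] A. Lai, J. Hockenmaier. Learning to predict denotational probabilities for modeling entailment. *EACL*, 2017.

[16] A. Majumder, R. Mathew. Boxicity, degeneracy, and maximum degree. arXiv:2612.15225, 2026.

[17] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[18] F. S. Roberts. On the boxicity and cubicity of a graph. In *Recent Progress in Combinatorics*, 1969.

[19] A. Scott, D. R. Wood. Better bounds for poset dimension and boxicity. *Trans. Amer. Math. Soc.*, 2020.

[20] L. Vilnis, X. Li, S. Murty, A. McCallum. Probabilistic embedding of knowledge graphs with box lattice measures. *ACL*, 2018.

[21] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

[22] D. Zhang, M. Boratko, C. Musco, A. McCallum. Modeling transitivity and cyclicity in directed graphs via binary code box embeddings. *NeurIPS*, 2022.

## A Proof: Boxes Simulate Similarity Embeddings

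*Proof of Theorem 1.* We may assume $\chi\le n$. Use the construction of §3, and put

$$\eta=R^2n\varepsilon<\frac1{100},\qquad g=\frac{\varepsilon^2\gamma}{2R^2}=7\eta^3.$$

We use the inequalities $|\log(1+z)-z|\le z^2$ and $|e^z-1-z|\le z^2$, valid for $|z|\le1/2$.

**Step 1: the boxes are well defined.** Since $R\ge3$ and the entries of $a_i$ and $b_i$ sum to zero,

$$y_i\le\frac\eta3,\qquad \sum_tX_{i,t}=2y_i\le\frac{2\eta}3,\qquad \sum_tY_{i,t}=\varepsilon R^2i\le\eta.\tag{5}$$

Taking logarithms in (2) gives

$$|\log(1+x_i)+y_i|\le y_i^2+\sum_tX_{i,t}^2\le\eta^2.$$

In particular $|\log(1+x_i)|\le\eta/2$. Exponentiating, we get

$$|x_i+y_i|\le2\eta^2,\qquad |x_i|\le\eta.\tag{6}$$

Each factor of the product in (3) is at most $1$. The whole product is at least $\prod_t(1-Y_{i,t})(1+X_{i,t})^{-2}\ge1-3\eta$. Hence $2(1-3\eta)\le\ell_i\le3$, and so $1+x_i-\ell_i<0$. Every interval in the construction has length at least $1/2$ and lies in $[-3,n]$.

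**Step 2: exact volumes.** Distinct nodes of the same color $s$ overlap in length zero in separating coordinate $s$. Both of their conditional probabilities vanish, as they should, since the coloring is proper.

Now let $i<j$ with $c(i)\ne c(j)$. The overlap lengths are as follows.

- In signal coordinate $t$, the length is $1+X_{i,t}-Y_{j,t}$, by monotonicity.
- In balancing coordinates $c(i)$ and $c(j)$, the lengths are $1+x_i-y_j$ and $1+x_j-y_i$. In the other $\chi-2$, the length is $2-y_j$.
- In separating coordinates $c(i)$ and $c(j)$, the length is $1$. In the other $\chi-2$, it is $n$.

All these lengths are at least $1/2$. Define

$$S(i,j)=\sum_th(X_{i,t},Y_{j,t})+h(x_i,y_j)+h(x_j,y_i),$$

$$F(j)=\big(n(2-y_j)\big)^{\chi-2}\prod_t\frac{1-Y_{j,t}}{1+X_{j,t}}.$$

Multiply the lengths, apply (4), and use (2) for both $i$ and $j$. This gives

$$\mathrm{Vol}(\mathrm{Box}(i)\cap\mathrm{Box}(j))=e^{S(i,j)}F(j).$$

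By (3), every node $j$ satisfies

$$\mathrm{Vol}(\mathrm{Box}(j))=\ell_j\big(n(2-y_j)\big)^{\chi-1}\prod_t(1+X_{j,t}-Y_{j,t})=4nF(j).$$

With $\theta=1/(4n)$, we therefore have

$$P(i\mid j)=\theta e^{S(i,j)},\qquad P(j\mid i)=\theta e^{S(i,j)}\frac{F(j)}{F(i)}.\tag{7}$$

**Step 3: forward pairs.** Let $|x|,|y|\le\eta$ and $z=xy/((1+x)(1-y))$. Then $|z-xy|\le3\eta|xy|$ and $z^2\le\eta|xy|$, so

$$|h(x,y)-xy|\le4\eta|xy|.$$

By (5) and (6), the values $|xy|$ over the $R+2$ terms of $S(i,j)$ sum to at most $4\eta^2/3$. Replacing each $h(x,y)$ by $xy$ thus changes $S(i,j)$ by at most $16\eta^3/3$. The zero-sum property and (6) give

$$\sum_tX_{i,t}Y_{j,t}=2y_iy_j+\varepsilon^2a_i\cdot b_j,\qquad |x_iy_j+x_jy_i+2y_iy_j|\le\frac{4\eta^3}3.$$

The terms $2y_iy_j$ cancel, leaving

$$\Big|S(i,j)-\frac{\varepsilon^2}{r^2}\,u_i\cdot v_j\Big|\le7\eta^3=g.\tag{8}$$

Since $\varepsilon^2\gamma/r^2\ge2g$, we conclude that $S(i,j)\ge g$ if $(i,j)\in E$, and $S(i,j)\le-g$ otherwise.

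**Step 4: reverse pairs.** By (8), $S(i,j)\le2\varepsilon^2$. Monotonicity and (5) give

$$\frac{F(j)}{F(i)}\le\prod_t\frac{1-Y_{j,t}}{1-Y_{i,t}}\le\exp\Big(-\sum_t(Y_{j,t}-Y_{i,t})\Big)\le e^{-\varepsilon R^2}.$$

By (7), $\log(P(j\mid i)/\theta)\le2\varepsilon^2-9\varepsilon\le-g$. Thus the boxes represent $G$ in dimension $d=R+2\chi$.

**Step 5: rounding.** Let $Q=\lceil16d/g\rceil$, and round every endpoint to the nearest multiple of $1/Q$. The separating coordinates do not change, so pairs of equal color still have probability zero.

For pairs of different colors, each side of a box or of the intersection has length at least $1/2$ and changes by at most $1/Q$. Its logarithm changes by at most $4/Q$. Each log-probability therefore changes by at most $8d/Q\le g/2$, and every strict comparison with $\theta$ is preserved.

Translating by $3$ and scaling by $Q$ gives integer endpoints in $[0,(n+3)Q]$. Since $d\le R+2n$, they have $O(\log(nr/\gamma))$ bits. $\square$

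## B Inner Products for Small Sets

**Lemma 6.** *Let $n\ge2$ and $m\ge1$, and let $N_1,\dots,N_n\subseteq[n]$ have size at most $m$. There are vectors $p_i,q_j\in[-1,1]^r$ such that $f(i,j)=p_i\cdot q_j$ lies in $[\delta,1]$ when $i\in N_j$ and in $[-1,-\delta]$ otherwise. We may take either*

*(a) $r=2m+1$ and $\delta=\frac12n^{-8}16^{-m}$, or*

*(b) $r\le3m$ and $\delta\ge n^{-C}$, for an absolute constant $C$.*

*Proof.* (a) Choose independent uniform angles $z_1,\dots,z_n\in[0,2\pi)$, and set

$$T_j(z)=\prod_{s\in N_j}\sin^2\frac{z-z_s}{2}.$$

This is a trigonometric polynomial of degree at most $m$ with values in $[0,1]$. It vanishes at $z_i$ for $i\in N_j$. For $i\notin N_j$, condition on $z_i$ and use $\sin(\pi x/2)\ge x$ on $[0,1]$ to get

$$\mathbb E\big[T_j(z_i)^{-1/4}\big]=\Big(\int_0^1\sin(\pi x/2)^{-1/2}\,dx\Big)^{|N_j|}\le2^m.$$

For some choice of angles, the sum of $T_j(z_i)^{-1/4}$ over all such pairs is therefore at most $n^22^m$. For that choice, $T_j(z_i)\ge(n^22^m)^{-4}=2\delta$ whenever $i\notin N_j$.

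Let $p_i=(1,\cos z_i,\sin z_i,\dots,\cos mz_i,\sin mz_i)$, and let $q_j$ list the coefficients of $\delta-T_j$ in this basis. The constant coefficient lies in $[-1,1]$. So do the others, by the Fourier integral formula and $|T_j-\frac12|\le\frac12$. Then $f(i,j)=\delta-T_j(z_i)$ has the required values.

(b) We may assume $m\le n$. Put $\mu=\lceil144\ln n\rceil$. If $m\le\mu$, part (a) suffices. Otherwise let $J=\lfloor m/\mu\rfloor$ and $\lambda=m/J\in[\mu,2\mu]$. Assign the nodes independently and uniformly to parts $V_1,\dots,V_J$.

Each $|N_j\cap V_t|$ is binomial with mean at most $\lambda$. By the Chernoff bound, it exceeds $5\lambda/4$ with probability at most $e^{-\lambda/48}\le n^{-3}$. There are at most $n^2$ pairs $(j,t)$, so some partition has all these sizes at most $m'=\lfloor5\lambda/4\rfloor$.

For each $t$, apply (a) to the sets $N_j\cap V_t$, obtaining vectors $p_i^t$ and $q_j^t$. Let $q_j=(q_j^1,\dots,q_j^J)$. For $i\in V_t$, let $p_i$ equal $p_i^t$ in block $t$ and zero elsewhere. The dimension is $J(2m'+1)\le5m/2+J\le3m$. The margin is $\frac12n^{-8}16^{-m'}$, and $m'=O(\log n)$. $\square$

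## C Proof: Dimension Linear in the Degeneracy

*Proof of Theorem 2.* Let $\pi:V\to[n]$ be a degeneracy order. Let $N_j$ consist of the at most $k$ neighbors $i$ of $j$ with $\pi(i)<\pi(j)$. Take $p,q,f,\delta$ from Lemma 6(a), and set

$$w_j=(\delta/2)^{n-\pi(j)},\qquad u_i=(p_i,\ w_iq_i),\qquad v_j=(w_jq_j,\ p_j).$$

Then $u_i\cdot v_j=w_jf(i,j)+w_if(j,i)$, which is symmetric in $i$ and $j$.

If $i$ and $j$ are not adjacent, both terms are negative. If they are adjacent, assume by symmetry that $\pi(i)<\pi(j)$. The sum is then at least $w_j\delta-w_i\ge w_j\delta/2$.

For $i<j$, adjacency is equivalent to $(i,j)\in E$. So (1) holds with $r=4k+2$ and $\gamma=(\delta/2)^n$. Theorem 1 gives dimension at most $(4k+2)+2(k+1)+2=6k+6$. $\square$

## D Precision Bounds

*Proof of Theorem 3(a).* If all in-degrees are at most $\Delta_*$, apply Lemma 6(b) to the in-neighborhoods and take $u_i=p_i$, $v_j=q_j$. Otherwise apply it to the out-neighborhoods and take $u_i=q_i$, $v_j=p_j$.

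In both cases (1) holds with $r\le3\Delta_*$ and $\gamma\ge n^{-C}$. Theorem 1 gives dimension at most $3\Delta_*+2(k+1)+2\le5\Delta_*+4$, with $O(\log n)$ bits per endpoint. $\square$

The next lemma and its proof are due to Majumder and Mathew.

**Lemma 7** ([16, Lemma 5]). *There is a function $L:V\to\mathbb Z_{\ge0}$ such that each node $j$ has at most $9k$ neighbors $i$ with $L(i)\ge L(j)$, and adjacent nodes satisfy $|L(i)-L(j)|\le\lceil\log_24\Delta\rceil$.*

*Proof.* Write $i\rightsquigarrow j$ if $j$ is an earlier neighbor of $i$ in a fixed degeneracy order. Consider the linear system

$$W(j)=1+\frac1{4k}\sum_{i\rightsquigarrow j}W(i)+\frac1{4\Delta}\sum_{j\rightsquigarrow i}W(i).$$

The matrix on the right is nonnegative with column sums at most $1/2$, so the Neumann series gives a solution $W\ge1$. Put $L=\lfloor\log_2W\rfloor$. Values of $W$ at adjacent nodes are within a factor $4\Delta$, which gives the second claim.

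If $i\rightsquigarrow j$ and $L(i)\ge L(j)$, then $W(i)>W(j)/2$. The equation for $W(j)$ allows fewer than $8k$ such nodes $i$. At most $k$ further neighbors satisfy $j\rightsquigarrow i$. $\square$

*Proof of Theorem 3(b).* Let $N_j$ be the set of neighbors $i$ of $j$ with $L(i)\ge L(j)$. Take $p,q,f,\delta$ from Lemma 6(b) with $m=9k$. Put $s=\lceil\log_24\Delta\rceil$, and write

$$L(j)=s\,\sigma(j)+\rho(j),\quad 0\le\rho(j)<s,\qquad w_j=(\delta/2)^{\rho(j)}.$$

Form vectors with three blocks, indexed modulo $3$. Let $\tilde p_i$ contain $p_i$ in block $\sigma(i)$. Let $\tilde q_j$ contain $q_j$ in blocks $\sigma(j)$ and $\sigma(j)+1$. All other blocks are zero. With $u_i=(\tilde p_i,w_i\tilde q_i)$ and $v_j=(w_j\tilde q_j,\tilde p_j)$, we have

$$u_i\cdot v_j=w_j\kappa(i,j)f(i,j)+w_i\kappa(j,i)f(j,i),$$

where $\kappa(i,j)=1$ if $\sigma(i)-\sigma(j)\equiv0$ or $1\pmod3$, and $\kappa(i,j)=0$ otherwise.

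At least one of $\kappa(i,j)$ and $\kappa(j,i)$ equals $1$. So for non-adjacent nodes the sum is at most $-(\delta/2)^s$.

For adjacent nodes, assume by symmetry that $L(i)\ge L(j)$. Then $\sigma(i)-\sigma(j)\in\{0,1\}$, so the first term is at least $w_j\delta$. There are three cases for the second term.

- If $L(i)=L(j)$, it is positive.
- If $\sigma(i)=\sigma(j)+1$, it is zero.
- Otherwise $\rho(i)>\rho(j)$, and it is at least $-w_i\ge-w_j\delta/2$.

Thus (1) holds with $r\le6\cdot27k$ and $\gamma=(\delta/2)^s$. Theorem 1 with $\chi=k+1$ gives dimension $O(k)$ and $O(s\log n)$ bits per endpoint. $\square$

## E Lower Bound Proofs

We use the following form of Warren's theorem [17, Theorem 6.2.1]. If $M\ge v\ge2$, then $M$ real polynomials of degree at most $t$ in $v$ variables realize at most $(50tM/v)^v$ sign patterns in $\{-,0,+\}^M$.

*Proof of Theorem 4(a).* Take $N$ sources. For each $k$-set of sources, add a sink with exactly those in-neighbors. Given a representation in dimension $d$, fix $\theta$ and the source boxes, and regard the $2d$ endpoints of a sink's box as variables.

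Whether a given source has an edge to the sink is determined by the signs of $4d+4^d$ polynomials of degree at most $d$. Of these, $4d$ compare endpoints of the two boxes. The others are the $4^d$ possible product formulas for a nonzero intersection volume, each minus $\theta$ times the volume of the sink.

Hence at most $O_d(N^{2d})$ in-neighborhoods are possible. If $2d<k$, this is less than $\binom Nk$ for large $N$. A single large $N$ therefore excludes every $d<k/2$. $\square$

*Proof of Theorem 4(b).* Put $N=\lfloor n/(2\Delta)\rfloor$. For large $n$ we have $N\ge n/(4\Delta)\ge n^\alpha/4$. Fix $\Delta$ groups of $N$ sources and $\Delta$ groups of $N$ sinks, and leave the other nodes isolated. Direct an arbitrary perfect matching from each source group to each sink group. Each resulting DAG has $k=\Delta_*=\Delta$, and for large $n$ their number is

$$K=(N!)^{\Delta^2}\ge(N/e)^{N\Delta^2}\ge n^{\alpha n\Delta/8}.$$

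First we count the graphs representable in dimension $d$, where $1\le d\le n$. This includes those representable in smaller dimension, by adding a common interval. There are at most $(2n)^{2nd}$ ways to order the endpoints in all coordinates, with ties broken arbitrarily. Once these orders are fixed, each quantity

$$\mathrm{Vol}(\mathrm{Box}(i)\cap\mathrm{Box}(j))-\theta\,\mathrm{Vol}(\mathrm{Box}(j))$$

is a polynomial of degree at most $d+1$ in $2nd+1$ variables. Pad this list to $3n^2$ polynomials. By Warren's theorem, the number of graphs is at most

$$(2n)^{2nd}(150n)^{2nd+1}\le n^{10nd}\qquad(n\ge150).$$

For $d\le\alpha\Delta/160$, this is at most $\sqrt K$.

Next we count the graphs representable with at most $B\ge2$ bits per box. There are at most $B^2$ choices of $(d,\beta)$, and at most $2^{Bn}$ embeddings for each. An embedding yields at most $n^2$ graphs as $\theta$ varies. The total is at most $(Bn)^22^{Bn}\le4^{Bn}$. For $B\le(\alpha/32)\Delta\log_2n$, this is also at most $\sqrt K$.

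Since $2\sqrt K<K$, some graph in the family belongs to neither class. $\square$

*Proof of Proposition 5.* The graph $H_N$ is bipartite with in-degrees at most $2$. Lemma 6(a) gives $r=5$, so Theorem 1 gives dimension $5+4+2=11$.

For a POE $\phi:V\to\mathbb R^d$ and $A\subseteq[d]$, write $\phi_A=\sum_{t\in A}\phi_t$. The energy of $(i,j)$ equals $\max_A(\phi_A(i)-\phi_A(j))$. By the Erdős–Szekeres theorem, every real sequence of length $m$ has a weakly monotone subsequence of length at least $\sqrt m$. Apply this once for each $A$. If $N\ge3^{2^{2^d}}$, we obtain sources $i_1,i_2,i_3$ along which every $\phi_A$ is monotone.

Let $j$ be the sink of $\{i_1,i_3\}$. The energy of the non-edge $(i_2,j)$ is at most the larger of the energies of the edges $(i_1,j)$ and $(i_3,j)$. So no threshold separates edges from non-edges. $\square$
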